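# The Computational Price of Overlap in Group-Aware Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-aware matrix estimation seeks an $n\times m$ matrix whose rows belong to overlapping categories, each of low rank. We ask how far efficient algorithms can improve the error bound of the GAME estimator of Golubovic, Shen, Allen and Zikry. We assume known rank bounds, Gaussian noise at the scale of the entries, and a fixed observation probability. Suppose each row lies in at most $\kappa$ categories, with $\kappa$ fixed. For every arrangement of categories and ranks, we give a polynomial-time estimator whose risk is within a factor $m^{(\kappa-1)/(2\kappa)}$ of minimax, up to logarithms. Under the hypergraph planted clique conjecture, this exponent cannot be lowered for any $\kappa\ge2$. Thus two attributes per row can already force a statistical–computational gap of nearly $m^{1/4}$. For a family of balanced designs that includes nested and crossed attributes, we determine the optimal polynomial-time rate up to subpolynomial factors, under the same conjecture. For estimators that are low-degree polynomials, the lower bound holds unconditionally.

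## 1 Introduction

A user of a recommendation system has both an age group and an occupation. A recorded neuron has both a brain region and a session. Golubovic et al. [1] model such data by requiring each category $c$, with $n_c$ rows, to have rank at most $r_c$. Their Group-Aware Matrix Estimation (GAME) procedure penalizes the nuclear norm of every category. Its squared error bound [1, Theorem 3.5] is proportional to

$$\sum_c r_c\,(n_c\vee m).\tag{1}$$

This is what one would pay to estimate the categories separately. Overlap should allow more, because a subspace learned from one category reduces the dimension in which another must be estimated.

We determine how much of this saving is computationally accessible. There are three rates: the GAME bound, the best polynomial-time rate, and the minimax rate. Under the hypergraph planted clique conjecture, all three can differ by powers of $m$ when there are two attributes. With three attributes, the GAME bound for a single attribute can be optimal among efficient estimators while exceeding the minimax risk by nearly $m^{1/3}$.

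**Contributions.** The following results hold for bounded overlap, Gaussian noise at the scale of the entries, and a fixed observation probability.

- **An efficient estimator for arbitrary overlap.** A spectral algorithm that compresses rows and columns is within $m^{(\kappa-1)/(2\kappa)}$ of minimax, up to logarithms. It needs no signal strength or eigengap condition.
- **A matching lower bound.** Under the hypergraph planted clique conjecture, the exponent is optimal for every $\kappa\ge2$.
- **An explicit polynomial-time rate.** For the factorial designs of Section 3.1, the upper bound and the conditional lower bound match for every choice of size and rank exponents.
- **An unconditional bound.** The same rate is a lower bound, up to subpolynomial factors, for polynomial estimators of subpolynomial degree.

Section 3 gives the formulation, the algorithm and the theorems. Section 4 works out the extremal examples. Proofs are in the appendices.

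## 2 Related Work

### 2.1 Structured Matrix Completion

For a single low-rank matrix, nuclear-norm methods are minimax up to logarithms [2, 3]. Disjoint categories therefore produce no polynomial gap. Klopp et al. [4] obtain rates for richer factor models through least squares estimators that need not be efficient, and our statistical benchmark uses a covering argument of this kind. Recent work on shared subspaces [5, 6] studies minimax estimation of the subspace itself. For the overlapping-category model, (1) is the only polynomial-time guarantee that we know of in the literature.

### 2.2 Computational Lower Bounds

Sums of norms can be suboptimal for simultaneously structured objects [7, 8]. Those results concern particular convex programs. Lower bounds for all efficient procedures usually come from planted clique [9, 10, 11] or its hypergraph version [12, 13, 14]. The closest precedents are the gaps for tensor SVD [12] and high-rank tensor estimation [15], and the low-degree bound for graphon estimation [16].

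Our reduction uses the Gaussianization and cloning devices of [10, 11]. It hides one unknown clique among many known ones, an idea related to the comparison of $q$ and $q+1$ planted cliques in [17]. What is specific to the present model is the number of cliques that the overlapping rank constraints can hold. That number matches the error of our algorithm.

### 2.3 Spectral Methods

Each step of our algorithm estimates a singular subspace on one side of an unbalanced matrix, as in [18, 19]. Successive projections are familiar from tensor estimation [12, 15]. Here, however, projecting the rows of one category would mix rows from different categories of another attribute. We avoid this with leverage-score sampling [20], which compresses a category while keeping every row's labels.

## 3 Polynomial-Time Group-Aware Estimation

### 3.1 Problem Formulation

A *design* consists of row sets $I_c\subseteq[n]$ and integer rank bounds $r_c\ge1$, all known to the estimator. Its *overlap* is $\max_i|\{c:i\in I_c\}|$. Write $W_c=W[I_c,:]$ and

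$$\Theta=\{W\in\mathbb R^{n\times m}:\ \|W\|_\infty\le1,\ \operatorname{rank}W_c\le r_c\text{ for all }c\}.$$

We observe $\Omega$ and $\mathcal P_\Omega(X)$, where $X=W^\star+E$. The entries of $E$ are independent $\mathcal N(0,1)$ variables, and each position belongs to $\Omega$ independently with known probability $p$. Define

$$\operatorname{Risk}(\widehat W)=\sup_{W^\star\in\Theta}\mathbb E\|\widehat W-W^\star\|_F^2,\qquad \operatorname{Risk}^\star=\inf_{\widehat W}\operatorname{Risk}(\widehat W).$$

Estimators may be randomized and need not take values in $\Theta$. Put $\Lambda=\log(3nm)$ and $\gamma_\kappa=(\kappa-1)/(2\kappa)$. The letter $Z$ always denotes a matrix of independent standard Gaussians.

**Layered designs.** A layered design has $L$ *attributes*. Attribute $j$ partitions the rows into at most $K_j$ categories, each with rank bound $R_j$. The partitions may intersect arbitrarily. Set $M_j=K_jR_j$.

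For integers $1\le u\le n$ and $1\le t\le m$, call attribute $j$ *active at $(u,t)$* if $M_j<u$ and $R_j<t$. Let

$$q(u,t)=\min\bigl(\{ut\}\cup\{M_jR_j:\ j\text{ active at }(u,t)\}\bigr).$$

Our two rates are

$$\psi_{\rm stat}=\max\{ut:\text{no attribute is active at }(u,t)\},\qquad 
\psi_{\rm poly}=\max_{u,t}\sqrt{ut\,q(u,t)}.\tag{2}$$

Note that $n\le\psi_{\rm stat}\le\psi_{\rm poly}$.

**Factorial designs.** In a factorial design the rows are the words in $[N]^a$, and $m=N^b$, with $a,b\ge1$. Attribute $j$ groups words by their letters in an interval $A_j\subseteq[a]$, which may be empty. Thus $K_j=N^{|A_j|}$. Each $R_j$ is a positive integer power of $N$. The intervals and the integer exponents stay fixed as $N\to\infty$. Disjoint intervals give crossed attributes, and nested intervals give a hierarchy.

### 3.2 Algorithm

The algorithm acts on a fully observed matrix $Y$ with Gaussian noise level $\tau$. Lemma A.1 converts incomplete data to this form. Row $i$ carries its category labels and an orthogonal projection $P_i$ on $\mathbb R^m$ of rank at most $t$. Initially $(u,t)=(n,m)$ and $P_i=I$.

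**Algorithm 1: $\operatorname{Compress}(Y,\tau,(P_i),u,t)$.**

1. If no attribute is active at $(u,t)$, return the matrix with rows $P_iy_i$.

2. Choose an active $j$ minimizing $M_jR_j$. Form $Y^\pm=Y\pm\tau Z'$ with fresh Gaussian noise $Z'$. Let $\widetilde Y$ have rows $P_iy_i^+$. Below, $c$ ranges over the nonempty categories of attribute $j$.

3. **Column step, if $M_jt\le R_ju$.** Let $\widehat P_c$ project onto the top $R_j$ eigenvectors of
$$\widetilde Y_c^\top\widetilde Y_c-2\tau^2\sum_{i\in I_c}P_i.$$
Set $P_i'=\widehat P_c$ for $i\in I_c$. Return $\operatorname{Compress}(Y^-,\sqrt2\tau,(P_i'),u,R_j)$.

4. **Row step, otherwise.**
   - For each $c$, let $r=\min(R_j,|I_c|)$. Let $U_c$ hold the top $r$ orthonormal eigenvectors of
   $$\widetilde Y_c\widetilde Y_c^\top-2\tau^2\operatorname{diag}(\operatorname{rank}P_i)_{i\in I_c}.$$
   - Put $\pi_i=\|U_c^\top e_i\|^2/r$ and $s=\lceil12r\log(4r)\rceil$. Draw $S_c$ with $s$ independent rows, each equal to $e_i^\top/\sqrt{s\pi_i}$ with probability $\pi_i$. Redraw until $\frac12I\preceq U_c^\top S_c^\top S_cU_c\preceq\frac32I$.
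   - Let $U$ and $S$ be the resulting block-diagonal matrices. Set $Y'=SUU^\top Y^-+\Xi$, where $\Xi$ has independent $\mathcal N(0,\tau^2(3I-2SUU^\top S^\top))$ columns. Each new row inherits its labels and its projection $P_i'$ from the sampled row.
   - Return $U(SU)^\dagger\operatorname{Compress}(Y',\sqrt3\tau,(P_i'),M_j,t)$.

Either step makes $j$ inactive and activates nothing, so there are at most $L$ recursive calls.

### 3.3 Theoretical Guarantees

As is usual for Gaussian reductions, algorithms may use real arithmetic, Gaussian draws and eigendecompositions; see [10] on discretization. The following assumption is understood in the same model. It is a weak form of Conjecture 1 in [13].

**Assumption 3.1 (Hypergraph Planted Clique).** Fix any $d\ge2$ and $\delta\in(0,1/2)$. Consider a random $d$-uniform hypergraph on $v$ vertices with edge probability $1/2$. No randomized polynomial-time test distinguishes it, with both error probabilities tending to zero, from the same hypergraph with a clique planted on $\lfloor v^{1/2-\delta}\rfloor$ uniformly random vertices.

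**Theorem 3.2 (Upper Bounds).** For every layered design and every $p\in(0,1]$:

(a) a polynomial-time estimator has $\operatorname{Risk}\le C_L\Lambda^5p^{-2}\,\psi_{\rm poly}$;

(b) $\operatorname{Risk}^\star\le C_L\Lambda p^{-1}\,\psi_{\rm stat}$.

**Theorem 3.3 (Lower Bounds).** Fix a factorial design and $p\in(0,1]$. There is a constant $c_0>0$, independent of $N$, for which the following hold.

(a) $\operatorname{Risk}^\star\ge c_0\psi_{\rm stat}$.

(b) Under Assumption 3.1, for every $\epsilon>0$, no polynomial-time estimator has $\operatorname{Risk}\le N^{-\epsilon}\psi_{\rm poly}$ for all large $N$.

(c) Let $N$ be large. Suppose that, for each $\Omega$ and each random seed, the entries of $\widehat W$ are polynomials of degree at most $D$ in the observed values. Then, unconditionally,

$$\operatorname{Risk}(\widehat W)\ge\frac{c_0\,\psi_{\rm poly}}{(D+1)^{2(a+b)}\log^8N}.$$

These bounds lead to our main result. Its first part requires no layering, balance or comparability of ranks.

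**Theorem 3.4 (The Price of Overlap).** Fix $\kappa\ge1$.

(a) There is a polynomial-time estimator that, on every design with overlap at most $\kappa$, satisfies

$$\operatorname{Risk}\le C_\kappa\Lambda^{\kappa+5}p^{-2}\;m^{\frac{\kappa-1}{2\kappa}}\operatorname{Risk}^\star.$$

(b) Let $\kappa\ge2$, $\epsilon>0$ and $p\in(0,1]$ be fixed, and suppose Assumption 3.1 holds. There is a nested factorial design with $\kappa$ attributes on which no polynomial-time estimator satisfies

$$\operatorname{Risk}\le m^{\frac{\kappa-1}{2\kappa}-\epsilon}\operatorname{Risk}^\star\quad\text{for all large }N.$$

Appendix A proves Theorem 3.2(a). Appendix B proves Theorem 3.3. Appendix C proves Theorems 3.2(b) and 3.4.

**Discussion.**

*(i) Where the rate comes from.* A $u\times t$ matrix can hide a rank-one spike of squared norm nearly $\sqrt{ut}$. The spike supplied by a hypergraph clique meets only about $\sqrt{K_j}$ of the $K_j$ categories of attribute $j$. About $R_j\sqrt{K_j}=\sqrt{M_jR_j}$ such spikes therefore fit within that attribute's rank constraints. Multiplying the size of a spike by the number that fit gives (2).

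*(ii) Comparison with GAME.* On a factorial design, (1) equals $\sum_j\max(nR_j,mM_j)$. Penalizing only the best attribute improves this to

$$\psi_{\rm GAME}=\min_j\max(nR_j,mM_j).$$

We always have $\psi_{\rm poly}\le\psi_{\rm GAME}$. Indeed, if $j$ is active then $\sqrt{ut\,q}\le\sqrt{nR_j\cdot mM_j}$, and if it is inactive then $ut\le\max(nR_j,mM_j)$.

*(iii) Bounded overlap has a cost.* In the bound of [1], bounded overlap contributes only a constant factor. Measured against the minimax risk, its worst-case computational cost has exponent $1/4,\ 1/3,\ 3/8,\dots$ for $\kappa=2,3,4,\dots$, under Assumption 3.1.

## 4 Examples

### 4.1 Nested Attributes

**Setup.** Fix integers $L\ge2$ and $g\ge1$. Use nested intervals with

$$m=N^{Lg+1},\quad n=N^{(2L-1)g+1},\quad K_j=N^{2(j-1)g},\quad R_j=N^{(L-j)g+1}.$$

**Results.** With $R_0=m$ and $M_{L+1}=n$, every product $M_jR_{j-1}$ equals $N^{(2L-1)g+2}$. By Lemma C.1, this is $\psi_{\rm stat}$.

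All attributes are active at $(n,m)$, and $M_jR_j=N^{(2L-2)g+2}$ for each $j$. Hence $\psi_{\rm poly}\ge N^{(5L-3)g/2+2}$. Lemma C.1(c) with $r=N$ gives the reverse inequality, so

$$\psi_{\rm poly}/\psi_{\rm stat}=N^{(L-1)g/2}=(m/N)^{\gamma_L}.\tag{3}$$

### 4.2 Crossed Attributes

**Setup.** Use two disjoint intervals, with

$$m=N^{2g+1},\quad n=N^{4g+1},\quad (K_1,R_1)=(N^g,N^{g+1}),\quad (K_2,R_2)=(N^{3g},N).$$

**Results.** Here $M_1m=M_2R_1=nR_2=N^{4g+2}$ and $M_1R_1=M_2R_2=N^{3g+2}$. The same calculation gives $\psi_{\rm stat}=N^{4g+2}$ and $\psi_{\rm poly}=N^{9g/2+2}$.

The table lists the exponent of $m$ in each rate as $g\to\infty$.

| Design | $\psi_{\rm GAME}$ | $\psi_{\rm poly}$ | $\psi_{\rm stat}$ |
|---|---|---|---|
| Two nested attributes | $2$ | $7/4$ | $3/2$ |
| Two crossed attributes | $5/2$ | $9/4$ | $2$ |
| Three nested attributes | $2$ | $2$ | $5/3$ |

Under Assumption 3.1, efficient estimators can close exactly half of the exponent gap in the first two designs, and none of it in the third.

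## 5 Discussion

Overlap can reduce the minimax risk far below the sum of the category-wise complexities. Algorithm 1 recovers part of that reduction. On factorial designs with fixed $p$, any further polynomial improvement would refute the hypergraph planted clique conjecture.

The results concern worst-case risk, and the hard matrices consist of many weak components. They do not rule out better performance on strong signals. The dependence on $p$ is not sharp, so the optimal efficient rate for polynomially small $p$ remains open. For general designs we identify the worst possible gap at each overlap, but we do not identify the optimal efficient rate of each individual design.

## Appendix A: Theory for the Compression Algorithm

### A.1 Lemmas

The first lemma uses the signed-kernel method of [21].

**Lemma A.1 (Filling Missing Entries).** Let $p\ge1/(nm)$ and $\tau_0=26\Lambda/p$. For $\|W^\star\|_\infty\le1$, the data can be transformed in expected polynomial time into a matrix whose law is within total variation $1/(nm)$ of that of $W^\star+\tau_0Z$.

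*Proof.* Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, put $s^2=\tau_0^2-1$, and define

$$k_y(x)=\varphi_{\tau_0}(x)+p^{-1}\bigl(\varphi_s(x-y)-\varphi_{\tau_0}(x)\bigr).$$

Then $\int k_y=1$. For $y\sim\mathcal N(w,1)$ we have $(1-p)\varphi_{\tau_0}+p\,\mathbb Ek_y=\varphi_{\tau_0}(\cdot-w)$.

Replace a missing entry by a draw from $\varphi_{\tau_0}$. Replace an observed value $y$ by a draw from the normalized positive part of $k_y$. The total variation error for one entry is at most $p\,\mathbb E\int k_y^-$.

If $|x|/\tau_0$ and $|y|$ are both at most $5\sqrt\Lambda$, then

$$\log\frac{\varphi_s(x-y)}{\varphi_{\tau_0}(x)}\ge-\frac{x^2/\tau_0^2+2|xy|+y^2}{2s^2}\ge-\frac{25\Lambda}{\tau_0-1}\ge-p.$$

Since $e^{-p}\ge1-p$, this gives $k_y(x)\ge0$. Everywhere, $pk_y^-\le\varphi_{\tau_0}$. Gaussian tails therefore bound the error per entry by $4e^{-8\Lambda}$. Finally, $pk_y^+\le\varphi_s(\cdot-y)$, so rejection sampling takes at most $1/p$ rounds in expectation. ∎

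**Lemma A.2 (Projection Without an Eigengap).** Let $A,B$ be fixed matrices with at least $r$ columns, and let $\operatorname{rank}A\le r$. Let $G$ be a random matrix with $\mathbb EGG^\top\preceq\alpha I$, and put $Y=A+B+G$. If $\widehat P$ projects onto the top $r$ eigenvectors of $Y^\top Y-\mathbb EG^\top G$, then

$$\mathbb E\|A(I-\widehat P)\|_F^2\le12\|B\|_F^2+24r\alpha+8r\,\mathbb E\|G^\top G-\mathbb EG^\top G\|_{op}.$$

*Proof.* Choose a rank-$r$ projection $P$ with $AP=A$. Set $H=\widehat P-P$ and $\ell=\|AH\|_F=\|A(I-\widehat P)\|_F$. Both $\|H\|_F^2$ and $\|H\|_*$ are at most $2r$. The definition of $\widehat P$ gives

$$0\le\langle H,(A+B)^\top(A+B)\rangle+2\langle AH,G\rangle+2\langle H,B^\top G\rangle+\langle H,G^\top G-\mathbb EG^\top G\rangle.$$

The first term equals

$$\|B(I-P)\|_F^2-\|(A+B)(I-\widehat P)\|_F^2\le2\|B\|_F^2-\ell^2/2.$$

Let $\Pi$ project onto the column space of $A$. The second term is at most $2\ell\|\Pi G\|_F\le\ell^2/4+4\|\Pi G\|_F^2$, and $\mathbb E\|\Pi G\|_F^2\le r\alpha$. The third is at most $2\sqrt{2r}\|B^\top G\|_F$, whose expectation is at most $2\sqrt{2r\alpha}\|B\|_F\le\|B\|_F^2+2r\alpha$. The fourth is at most $2r\|G^\top G-\mathbb EG^\top G\|_{op}$. Take expectations and rearrange. ∎

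**Lemma A.3 (Noise in Row-Dependent Subspaces).** Let $G$ have $k\le C\Lambda n$ independent rows $g_i\sim\mathcal N(0,P_i)$, where the $P_i$ are projections on $\mathbb R^m$ of rank at most $t$. Then $\mathbb EGG^\top\preceq tI$, $\mathbb EG^\top G\preceq kI$, and

$$\mathbb E\|G^\top G-\mathbb EG^\top G\|_{op}\lesssim\Lambda^2(t+\sqrt{kt}),\qquad
\mathbb E\|GG^\top-\mathbb EGG^\top\|_{op}\lesssim k+\sqrt{kt}.$$

*Proof.* The first two claims are immediate. For independent centered symmetric $m\times m$ matrices $H_i$, Theorem I of [22] gives

$$\mathbb E\Bigl\|\sum H_i\Bigr\|_{op}\lesssim\Bigl(\Lambda\Bigl\|\sum\mathbb EH_i^2\Bigr\|_{op}\Bigr)^{1/2}+\Lambda\bigl(\mathbb E\max_i\|H_i\|_{op}^2\bigr)^{1/2}.$$

Take $H_i=g_ig_i^\top-P_i$. Then $\mathbb EH_i^2=(\operatorname{rank}P_i+1)P_i\preceq2tI$. Chi-square tails give $(\mathbb E\max_i\|H_i\|_{op}^2)^{1/2}\lesssim t+\log(2k)$. This proves the third claim.

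For a unit vector $x\in\mathbb R^k$, the vector $G^\top x$ is Gaussian with covariance $\Sigma=\sum x_i^2P_i$. Here $\|\Sigma\|_{op}\le1$ and $\|\Sigma\|_F^2\le t$. The weighted chi-square bound [23, Lemma 1] gives

$$\mathbb P\bigl(\bigl|\|G^\top x\|^2-\operatorname{tr}\Sigma\bigr|>2\sqrt{ty}+2y\bigr)\le2e^{-y}.$$

A union bound over a $1/4$-net of size $9^k$ proves the last claim. ∎

### A.2 Frobenius Error Bound

**Proposition A.4.** Suppose $Y=W+B+\tau Z$ has at most $C_1\Lambda u$ rows, where $C_1$ is a large absolute constant. Suppose $W$ satisfies the rank constraints of all $L$ attributes, and $W$, $B$ and the projections $P_i$, of rank at most $t$, are fixed. Put

$$\beta^2=\|B\|_F^2+\sum_i\|w_i-P_iw_i\|^2.$$

If $\nu$ attributes are active at $(u,t)$, the output of Algorithm 1 satisfies

$$\mathbb E\|\widehat W-W\|_F^2\le C^{\nu+1}\bigl(\beta^2+\tau^2\Lambda^3\psi_{\rm poly}\bigr).$$

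*Proof.* We use induction on $\nu$. Let $n'$ be the current number of rows, and abbreviate $\mathcal E=\beta^2+\tau^2\Lambda^3\psi_{\rm poly}$. Let $\widetilde B$ have rows $P_ib_i-(w_i-P_iw_i)$. By orthogonality, $\|\widetilde B\|_F\le\beta$.

If $\nu=0$, the risk is at most $\beta^2+\tau^2n't$. This suffices because $ut\le\psi_{\rm poly}$.

Otherwise $Y^+$ and $Y^-$ are independent, each with noise level $\sqrt2\tau$. Also $\widetilde Y=W+\widetilde B+\sqrt2\tau G$, with $G$ as in Lemma A.3. By the choice of $j$,

$$\min(M_jt,R_ju)\le\sqrt{utM_jR_j}\le\psi_{\rm poly}.\tag{4}$$

If $n_c$ denotes the current size of category $c$, Cauchy–Schwarz gives

$$\sum_cR_j\sqrt{n_ct}\le\sqrt{n'tM_jR_j}\lesssim\sqrt\Lambda\,\psi_{\rm poly}.\tag{5}$$

**Column step.** Apply Lemmas A.2 and A.3 to each category and sum:

$$\mathbb E\sum_c\|W_c(I-\widehat P_c)\|_F^2\lesssim\beta^2+\tau^2\Lambda^2\Bigl(M_jt+\sum_cR_j\sqrt{n_ct}\Bigr)\lesssim\mathcal E.$$

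The last inequality uses (4), (5) and $M_jt\le R_ju$. Thus the new value of $\beta^2$ has expectation $O(\mathcal E)$. Apply the induction hypothesis conditionally on $Y^+$.

**Row step.** Put $\Phi=(I-UU^\top)W$. The same lemmas, applied to the transposed blocks, give

$$\mathbb E\|\Phi\|_F^2\lesssim\beta^2+\tau^2\Bigl(R_jn'+\sum_cR_j\sqrt{n_ct}\Bigr)\lesssim\mathcal E.\tag{6}$$

Condition on $Y^+$. In one draw of $S_c$, the matrix $U_c^\top S_c^\top S_cU_c$ has mean $I$. It is a sum of independent positive semidefinite matrices of norm $r/s$. The matrix Chernoff inequality [24, Theorem 1.1] bounds the probability of a redraw by $2re^{-s/(12r)}\le1/2$.

Before conditioning on acceptance, $\mathbb E\|S_cA_c\|_F^2\le\|A_c\|_F^2$ for every fixed $A$. The accepted draws therefore satisfy

$$\mathbb E\bigl[\|SA\|_F^2\mid Y^+\bigr]\le2\|A\|_F^2\tag{7}$$

for every $A$ determined by $Y^+$.

Take $W'=SW$ as the new target. Its rows are multiples of rows of $W$ with the same labels, so it satisfies the rank constraints of *every* attribute. It has at most $C_1\Lambda M_j$ rows. Given $Y^+$ and $S$,

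$$Y'=W'+B'+\sqrt3\tau Z,\qquad B'=SUU^\top B-S\Phi.$$

We have $\|SU\|_{op}^2\le3/2$. Apply (7) to $\Phi$ and to the matrix with rows $w_i-P_iw_i$. With (6), this shows that the new $\beta^2$ has expectation $O(\mathcal E)$. By induction, the recursive output $\widehat W'$ satisfies $\mathbb E\|\widehat W'-W'\|_F^2\lesssim C^\nu\mathcal E$.

Let $T=U(SU)^\dagger$. Then $\|T\|_{op}^2\le2$ and $TSU=U$, so

$$T\widehat W'-W=T(\widehat W'-W')+TS\Phi-\Phi.$$

Equations (6) and (7) complete the induction when $C$ is large enough. ∎

**Proof of Theorem 3.2(a).** If $p<1/(nm)$, output zero. Otherwise apply Lemma A.1, run Algorithm 1 with $\tau=\tau_0$, and clip the entries to $[-1,1]$. Initially $\beta=0$, so for exactly Gaussian input Proposition A.4 gives risk $C_L\Lambda^5p^{-2}\psi_{\rm poly}$.

Cap the rejection loops at polynomially many rounds, so that a cap is reached with probability at most $1/(nm)$, and output zero in that case. The loss never exceeds $4nm$. Hence the caps and the total variation error add only $O(1)$ to the risk. ∎

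## Appendix B: Theory for the Lower Bounds

### B.1 Embedding a Submatrix

Fix a factorial design. Round $u$ up to the set $\{M_1,\dots,M_L,n\}$ and $t$ up to the set $\{R_1,\dots,R_L,m\}$. This does not change which attributes are active. Both maxima in (2) are therefore attained at positive integer powers of $N$.

For $u=N^{d_1}$, identify $x\in[N]^{d_1}$ with the row obtained by repeating $x$ periodically to length $a$. These $u$ rows and the first $t$ columns form the *window*. Since $A_j$ is an interval, attribute $j$ reads exactly $\min(|A_j|,d_1)$ distinct letters of $x$.

If $j$ is inactive, then either $t\le R_j$, or each of its categories has at most $\max(u/K_j,1)\le R_j$ rows in the window. In both cases it imposes no constraint on matrices supported in the window. If $j$ is active, then $K_j<u$, so it reads $|A_j|$ letters.

**Proof of Theorem 3.3(a).** Take a window attaining $\psi_{\rm stat}$. Every sign matrix on the window, extended by zero, belongs to $\Theta$. Under independent uniform signs, the Bayes risk per entry is at least a positive constant, even with full observation. ∎

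### B.2 Hiding One Spike Among Many

From now on, fix a window attaining $\psi_{\rm poly}$. Write $ut=N^d$, so that $2\le d\le a+b$, and identify its entries with $[N]^d$. Set

$$Q=\bigl\lfloor\sqrt{q(u,t)}/8\bigr\rfloor,\qquad h=\lceil\log^2N\rceil.$$

Since $N^2\le q(u,t)\le ut$, for large $N$ we have

$$Q\sqrt{ut}\ge\psi_{\rm poly}/16,\qquad ut\ge\psi_{\rm poly}.\tag{8}$$

Fix $0<\mu\le1/h$ and integers $1\le s_1,\dots,s_d\le\sqrt N$. A *spike* is

$$V=\mu\,\mathbf 1_{H_1\times\dots\times H_d},$$

where the $H_i\subseteq[N]$ are independent uniform subsets of sizes $s_i$. As a $u\times t$ matrix it has rank one. Its squared norm is $\eta=\mu^2\prod_is_i$.

Let $\widehat W$ be an estimator with risk $\rho$. We define a randomized map $F$ on $u\times t$ matrices $Y$:

1. Draw independent spikes $V_2,\dots,V_Q$, with sum $W_-$.
2. Put $Y+W_-$ in the window and fresh standard Gaussian noise outside it.
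3. Draw $\Omega$ and run $\widehat W$ on the revealed entries.
4. Let $F(Y)$ be the window part of the output minus $W_-$.

**Lemma B.1 (Transfer to a Single Spike).** There is an event $\mathcal G$, depending only on $V_2,\dots,V_Q$, with $\mathbb P(\mathcal G)\to1$ uniformly in $\mu$ and the $s_i$, such that:

(a) if $Y=Z$, then $\mathbb E[\|F\|_F^2\mathbf 1_{\mathcal G}]\le\rho$;

(b) if $Y=V_1+Z$ for an independent spike $V_1$, then

$$\mathbb E\bigl[\|F-V_1\|_F^2\mathbf 1_{\mathcal G}\bigr]\le\rho,\qquad
\mathbb E\bigl[\langle F-V_1,V_1\rangle^2\mathbf 1_{\mathcal G}\bigr]\le\frac{\rho h\eta}{Q}.$$

*Proof.* Let $\mathcal G$ be the event that each category of each active attribute $j$ meets fewer than $R_j$ of the supports of $V_2,\dots,V_Q$, and that each entry lies in fewer than $h$ of them.

A spike meets a given category of an active attribute $j$ with probability at most $K_j^{-1/2}$. The number of spikes meeting it is therefore binomial with mean at most $Q/\sqrt{K_j}\le R_j/8$. Similarly, the number covering a given entry has mean at most $Q/\sqrt{ut}\le1/8$. A binomial variable of mean at most $k/8$ is at least $k$ with probability at most $(e/8)^k\le2^{-k}$. Since $R_j\ge N$,

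$$\mathbb P(\mathcal G^c)\le Ln2^{-N}+N^d2^{-h}\to0.$$

On $\mathcal G$ we have $W_-\in\Theta$, which proves (a).

Let $\mathcal G'$ be the event that the same counts, taken over all $Q$ spikes, are at most $R_j$ and $h$. Then $\mathcal G\subseteq\mathcal G'$, the event $\mathcal G'$ is symmetric in the spikes, and $\sum_{\ell=1}^QV_\ell\in\Theta$ on $\mathcal G'$.

The matrix $\Delta=F-V_1$ is the estimation error on the window. Hence $\mathbb E[\|\Delta\|_F^2\mathbf 1_{\mathcal G'}]\le\rho$. On $\mathcal G'$, Cauchy–Schwarz on each support gives

$$\sum_{\ell=1}^Q\langle\Delta,V_\ell\rangle^2\le h\eta\|\Delta\|_F^2.$$

The error $\Delta$ depends on the spikes only through their sum. The $Q$ terms on the left therefore have equal expectations on $\mathcal G'$, which proves (b). ∎

### B.3 Proof of Theorem 3.3(b)

We may assume $\epsilon<1$. Suppose a polynomial-time estimator has $\rho\le N^{-\epsilon}\psi_{\rm poly}$ for all large $N$. Set $\delta=\epsilon/(8d)$ and $\mu=1/h$. We construct a test that contradicts Assumption 3.1.

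**From a hypergraph to an array.** Given a $d$-uniform hypergraph on $v$ vertices, take $d$ disjoint vertex sets of size $N=\lfloor v/d\rfloor$. The edges with one vertex in each set form an array of bits indexed by $[N]^d$.

Under the null, these bits are independent and fair. Under the alternative, they equal one on a product $H_1\times\dots\times H_d$ and are independent and fair elsewhere. Given their sizes, the $H_i$ are independent uniform subsets. By Chebyshev's inequality for the hypergeometric distribution, with probability $1-o(1)$,

$$N^{1/2-2\delta}\le|H_i|\le\sqrt N\quad\text{for all }i.\tag{9}$$

**From bits to Gaussians.** Let $\varphi$ be the standard Gaussian density, and let $f=\min(\varphi(\cdot-\sqrt2\mu),2\varphi)$. The two functions in the minimum cross at a point of order $1/\mu$. Thus $\int f=1-\zeta$ with $\zeta=e^{-\Omega(\log^4N)}$. Define the densities

$$f_0=\frac{2\varphi-f}{1+\zeta},\qquad f_1=f+\zeta f_0.$$

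Both can be sampled efficiently by rejection. They satisfy $(f_0+f_1)/2=\varphi$, and $f_1$ is within total variation $\zeta$ of $\mathcal N(\sqrt2\mu,1)$.

Replace each bit $x$ by a draw from $f_x$, obtaining an array $A$. With fresh noise $Z_0$, put $Y=(A+Z_0)/\sqrt2$ and $Y'=(A-Z_0)/\sqrt2$. Up to total variation $o(1)$, which also covers capping the rejection loops,

$$(Y,Y')=\begin{cases}(Z,Z')&\text{under the null},\\(V_1+Z,\ V_1+Z')&\text{under the alternative},\end{cases}$$

where $Z$ and $Z'$ are independent.

**The test.** For each size vector $(s_1,\dots,s_d)$ with $1\le s_i\le\sqrt N$, compute $F=F(Y)$. Declare that a clique is present if, for some size vector,

$$\langle F,Y'\rangle>\|F\|_F\log N.$$

Under the null, $Y'$ is independent of each $F$. The false alarm probability is at most $N^de^{-(\log N)^2/2}+o(1)=o(1)$.

Under the alternative, condition on sizes satisfying (9), and consider the run that uses the true sizes. Then $\eta\ge N^{-\epsilon/4}h^{-2}\sqrt{ut}\ge N^{3/4}h^{-2}$. By (8),

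$$\frac{\rho h}{Q\eta}\le16h^3N^{-3\epsilon/4},\qquad\frac{\rho}{\eta^2}\le h^4N^{-\epsilon/2}.$$

Lemma B.1(b) and Markov's inequality show that, with probability $1-o(1)$,

$$\langle F,V_1\rangle\ge\eta/2,\qquad\|F\|_F\le\sqrt\eta+\sqrt\rho\,\log N=o(\eta/\log N).$$

Given $F$ and $V_1$, the variable $\langle F,Z'\rangle/\|F\|_F$ is standard Gaussian. So the test detects the clique with probability $1-o(1)$. It runs in polynomial time, contradicting Assumption 3.1. ∎

### B.4 Proof of Theorem 3.3(c)

We use the following consequence of [25, Theorem 2.6]. Let $\theta$ be a bounded random vector, $\tilde\theta$ an independent copy, and $z$ an independent standard Gaussian vector. Every polynomial $f$ of degree at most $k_0$ satisfies

$$\bigl(\mathbb Ef(\theta+z)\bigr)^2\le\mathbb Ef(z)^2\sum_{k=0}^{k_0}\frac{\mathbb E\langle\theta,\tilde\theta\rangle^k}{k!}.\tag{10}$$

Take $s_i=\lfloor\sqrt N\rfloor$, $\mu=h^{-1}(D+1)^{-d/2}$, $\theta=(V_1,V_1)$ and $k_0=D+1$. Then

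$$\langle\theta,\tilde\theta\rangle=2\mu^2\prod_{i=1}^d|H_i\cap\widetilde H_i|.$$

The factors are independent. The $l$th factorial moment of the $i$th factor is at most $(s_i^2/N)^l\le1$. Its $k$th moment is therefore at most the number of partitions of $[k]$, which is at most $k^k$. For large $N$, the sum in (10) is at most $\sum_k(2/h^2)^k\le2$.

Now take $f(Y,Y')=\mathbf 1_{\mathcal G}\langle F(Y),Y'\rangle$. Given all the auxiliary randomness in $F$, this is a polynomial of degree at most $D+1$. Apply (10) conditionally and average using Cauchy–Schwarz.

Under pure noise, $\mathbb Ef^2\le\rho$ by Lemma B.1(a). With the spike present, Lemma B.1(b) gives $\mathbb Ef\ge\eta/2-\sqrt{\rho h\eta/Q}$ for large $N$. Hence

$$\eta/2\le\sqrt{2\rho}+\sqrt{\rho h\eta/Q},$$

so $\rho\gtrsim\min(\eta^2,Q\eta/h)$. Substituting $\eta\gtrsim\sqrt{ut}\,h^{-2}(D+1)^{-d}$ and using (8) finishes the proof. ∎

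## Appendix C: Theory for the Price of Overlap

### C.1 Comparing the Two Rates

**Lemma C.1 (Staircase).** Consider a layered design.

(a) For any ordering of the attributes, $\psi_{\rm stat}\le\max_{1\le k\le L+1}M_kR_{k-1}$, where $R_0=m$ and $M_{L+1}=n$.

(b) Fix $(u,t)$. List the distinct coordinatewise minimal pairs $(M_j,R_j)$ among the active attributes, relabelled so that $M_1<\dots<M_\ell$ and $R_1>\dots>R_\ell$. With $R_0=t$ and $M_{\ell+1}=u$, we have $M_kR_{k-1}\le\psi_{\rm stat}$ for $1\le k\le\ell+1$.

(c) If $1\le r\le m$ and every $R_j\ge r$, then $\psi_{\rm poly}\le(m/r)^{\gamma_L}\psi_{\rm stat}$.

*Proof.* (a) Suppose nothing is active at $(u,t)$. Let $k$ be the first index with $R_k<t$, or $L+1$ if there is none. Then $t\le R_{k-1}$ and $u\le M_k$.

(b) An attribute active at $(M_k,R_{k-1})$ is also active at $(u,t)$. Some minimal pair would then have $M_i<M_k$ and $R_i<R_{k-1}$. These inequalities require $i<k$ and $i\ge k$, so no attribute is active there.

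(c) Fix $(u,t)$ and use the notation of (b). If $\ell=0$, then $\sqrt{ut\,q}=ut\le\psi_{\rm stat}$. Otherwise $ut\le\psi_{\rm stat}\,t/R_\ell$, and

$$q(u,t)\le\Bigl(\prod_{k=1}^\ell M_kR_k\Bigr)^{1/\ell}\le\psi_{\rm stat}\Bigl(\prod_{k=1}^\ell\frac{R_k}{R_{k-1}}\Bigr)^{1/\ell}=\psi_{\rm stat}\Bigl(\frac{R_\ell}t\Bigr)^{1/\ell}.$$

Thus $\sqrt{ut\,q}\le\psi_{\rm stat}(t/R_\ell)^{\gamma_\ell}\le\psi_{\rm stat}(m/r)^{\gamma_L}$. ∎

### C.2 Proof of Theorem 3.2(b)

**A net for $\Theta$.** Use the attributes listed in Lemma C.1(b) at $(n,m)$. Given $W\in\Theta$, choose in each category a basis of rows with maximal volume. By Cramer's rule, every row of the category is a combination of these basis rows with coefficients in $[-1,1]$.

Let $J_k$ collect the basis rows of attribute $k$, and let $J_{\ell+1}=[n]$, so that $|J_k|\le M_k$. Record the entries of the rows in $J_1$. For each row in $J_{k+1}$, record its at most $R_k$ coefficients in the basis of its category for attribute $k$. Then $W$ is determined by the sets $J_k$ and by at most

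$$\sum_{k=1}^{\ell+1}M_kR_{k-1}\le(L+1)\psi_{\rm stat}$$

numbers in $[-1,1]$.

There are at most $2^{Ln}$ choices for the sets, and $n\le\psi_{\rm stat}$. Each entry of $W$ is a sum of at most $m^\ell$ products of $\ell+1$ recorded numbers. Rounding these numbers and clipping the resulting matrices gives a $1/(nm)$-net $\mathcal W\subseteq[-1,1]^{n\times m}$ for $\Theta$ in the entrywise maximum norm, with $\log|\mathcal W|\le C_L\Lambda\psi_{\rm stat}$.

**Least squares on the net.** Let $\widehat W$ minimize $\|\mathcal P_\Omega(X-W)\|_F^2$ over $\mathcal W$, and put

$$\Gamma(W)=\|\mathcal P_\Omega(X-W)\|_F^2-\|\mathcal P_\Omega(E)\|_F^2.$$

For fixed $W\in\mathcal W$, the matrix $\Delta=W-W^\star$ has entries in $[-2,2]$. Therefore

$$\mathbb Ee^{-\Gamma(W)/4}=\prod_{i,j}\bigl(1-p+pe^{-\Delta_{ij}^2/8}\bigr)\le e^{-p\|\Delta\|_F^2/11}.$$

Summing over the net gives $\mathbb E\exp\bigl(p\|\widehat W-W^\star\|_F^2/11-\Gamma(\widehat W)/4\bigr)\le|\mathcal W|$. Comparison with a net point within $1/(nm)$ of $W^\star$ gives $\mathbb E\Gamma(\widehat W)\le1$. Jensen's inequality now yields

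$$\mathbb E\|\widehat W-W^\star\|_F^2\le11p^{-1}(\log|\mathcal W|+1).\qquad∎$$

### C.3 Proof of Theorem 3.4

**Part (a).** We split an arbitrary design into a small number of layered designs.

*Packings.* Let $t$ be $m$ or a power of two below $m$. Greedily choose an inclusion-maximal set $T_t\subseteq[n]$ such that

$$|T_t\cap I_c|\le r_c\quad\text{whenever }r_c<t.$$

Every sign matrix on $T_t\times[t]$, extended by zero, belongs to $\Theta$. As in Theorem 3.3(a),

$$t\,|T_t|\lesssim\operatorname{Risk}^\star.\tag{11}$$

Call $c$ *saturated at $t$* if $r_c<t$ and $|T_t\cap I_c|=r_c$. By maximality, every row outside $T_t$ lies in a saturated category. Counting memberships gives

$$\sum_{c\text{ saturated at }t}r_c\le\kappa|T_t|.\tag{12}$$

*Row types.* For each row $i$, start with $t_0=m$. While $i\notin T_{t_{j-1}}$, choose a category $c_j(i)$ that contains $i$ and is saturated at $t_{j-1}$. Let $t_j$ be the largest power of two not exceeding $r_{c_j(i)}$.

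The chosen ranks strictly decrease, so the categories are distinct and the process stops after $\ell\le\kappa$ steps. Call $(t_1,\dots,t_\ell)$ the *type* of row $i$. There are at most $C_\kappa\Lambda^\kappa$ types.

*Estimation within a type.* The rows of one type form a layered design, in which attribute $j$ groups rows by $c_j(i)$ and has rank bound $R_j=2t_j$. By (12), we may take $K_j\le\kappa|T_{t_{j-1}}|/t_j$, so $M_j\le2\kappa|T_{t_{j-1}}|$. The number of rows of this type is at most $|T_{t_\ell}|$. Lemma C.1(a) and (11) give, for this layered design,

$$\psi_{\rm stat}\le4\kappa\max_tt|T_t|\lesssim\kappa\operatorname{Risk}^\star.$$

Lemma C.1(c) gives $\psi_{\rm poly}\le m^{\gamma_\kappa}\psi_{\rm stat}$. This also holds for $\ell=0$, when the two rates coincide. Apply Theorem 3.2(a) to each type and add the risks.

**Part (b).** Take the design of Section 4.1 with $L=\kappa$, and choose $g$ large enough that $m^\epsilon\ge N$. By Theorem 3.2(b), equation (3), and $\gamma_\kappa<1/2$,

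$$m^{\gamma_\kappa-\epsilon}\operatorname{Risk}^\star\le C_\kappa\Lambda p^{-1}N^{\gamma_\kappa-1}\psi_{\rm poly}\le N^{-1/4}\psi_{\rm poly}$$

for large $N$. Theorem 3.3(b) excludes a polynomial-time estimator with this risk. ∎
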